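# Which Interaction Structures Let Learning with Aspiration Levels Yield Cooperation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several groups play the same game, and a player experiments when she earns less than the population average. In totally symmetric games whose joint payoff has a unique, symmetric local maximum, this rule is known to select cooperation. This note keeps the condition on the joint payoff and asks how the result depends on who interacts with whom. On a regular network, it holds for all two-action games with positive spillovers between neighbors if and only if the network has no induced path on four players. For a transitive group of symmetries, it holds for all games with these symmetries and all finite action sets if and only if the group is an iterated wreath product of symmetric groups.

*JEL classification numbers:* C72, C73, D85.

## 1 Introduction

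A satisficing player needs a standard against which to judge her payoff, and an obvious one is what others earn on average. Dixon (2000) showed that this standard leads to collusion in a continuum of duopolies. Oechssler (2001) extended the result to finitely many groups that play a symmetric $n$-person game. If the joint payoff has a unique, symmetric local maximum, then the only stochastically stable state is the one in which every group plays it.

In the usual, total sense of symmetry, a player deals with all other members of her group on the same terms. But many games treat all players alike without having this property. Firms may be located around a circle, or a public good may benefit only the contributor's neighbors. Plan (2023) finds that most familiar properties of totally symmetric games extend to games that merely look the same to every player. One might expect the cooperation result to extend too, since the counting of trembles behind it refers only to joint payoffs.

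However, Oechssler's proof also takes for granted that unequal payoffs cannot persist in the absence of trembles. This is correct under total symmetry, but not in general. Suppose that on a circle the two neighbors of one player defect and those further away cooperate. If this player suffers badly enough, she pulls the average below everybody else's payoff. She experiments forever, and those who could help her are content.

In this note I identify the interaction structures that rule out such traps. The first result concerns two-action games with positive spillovers on a regular network. Cooperation is selected in all such games that satisfy Oechssler's condition exactly if the network has no induced path on four players. On every other regular network, and for every number of groups, it fails in some prisoner's dilemma with concave benefits. This includes all connected regular networks in which a player's neighbors make up less than half of her group. With linear benefits and at least as many groups as players per group, in contrast, cooperation is selected on every regular network.

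The second result allows any finite action set and prescribes only a transitive group of symmetries. Cooperation is guaranteed exactly if these are the symmetries of a hierarchy, such as players within teams within divisions. Otherwise one game provides a counterexample for all numbers of groups. With uniform experimentation and enough actions, the probability that a given group cooperates can even be made arbitrarily small.

The network plays quite different roles under other learning rules. Under imitation, local interaction on a circle protects altruists (Eshel, Samuelson and Shaked, 1998). Under a pairwise win–stay, lose–shift rule with a fixed aspiration level, cooperation is reached on every connected network, and the network affects only the waiting time (Dyer et al., 2002; Mossel and Roch, 2007). With a population-wide aspiration level, local interaction can destroy cooperation even in the long run.[^1]

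## 2 The learning process

A game has players $V=\{1,\dots,n\}$, $n\ge2$, a common finite action set $A$, and payoffs $\Pi_i(a)$ for $a\in A^n$. The joint payoff is $\Pi(a)=\sum_i\Pi_i(a)$. A profile is *uniform* if all players take the same action. In all games below, payoffs are equal at each uniform profile.

I call a game *admissible* if a uniform profile $a^c=(C,\dots,C)$ is the only profile at which no unilateral change of action strictly raises $\Pi$. This is condition (1) of Oechssler (2001). It makes $a^c$ the unique maximizer of $\Pi$. Let $\pi^c$ be the individual payoff at $a^c$, and let $m(a)$ be the number of players who choose $C$ at $a$.

The process is also Oechssler's. The game is played in every period in each of $k\ge2$ fixed groups, and a state lists the $k$ profiles. The aspiration level is the current average payoff of all $nk$ players. A player who earns less is *unsatisfied* and draws her next action from a fixed distribution $\nu$ with full support. A satisfied player keeps her action, except that with probability $\varepsilon$ she trembles and draws from $\nu$. All randomizations are independent.

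For $\varepsilon>0$ there is a unique stationary distribution $\mu_\varepsilon$. Let $s^c$ be the state in which all groups play $a^c$. *Cooperation is selected* if $\mu_\varepsilon(s^c)\to1$ as $\varepsilon\to0$. Let $q_\varepsilon\ge\mu_\varepsilon(s^c)$ denote the stationary probability that a given group plays $a^c$.

A *move* is a transition that has positive probability when $\varepsilon=0$. Thus, in a move any set of unsatisfied players may change their actions in any way while everybody else stays put. In an admissible game the aspiration level never exceeds $\pi^c$, so a player who earns at least $\pi^c$ is always satisfied.

The first lemma is Oechssler's argument with its premise made explicit.

**Lemma 1** *Consider an admissible game. If from every state some sequence of moves leads to a state in which all $nk$ players earn the same, then cooperation is selected.*

**Proof.** By assumption, the process with $\varepsilon=0$ almost surely ends in a state with equal payoffs. If some group plays $a^c$, it continues to do so. Then everybody earns $\pi^c$ in the final state, which must be $s^c$. Hence it takes at least $k\ge2$ trembles to get from $s^c$ out of its basin, the set of states from which $s^c$ is reached almost surely when $\varepsilon=0$.

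In any other state with equal payoffs, no group plays $a^c$. One tremble can therefore raise the joint payoff of the first group. This makes all members of the second group unsatisfied, and they can move to $a^c$. So $s^c$ can be reached from every state with at most one tremble.

By Theorem 1 of Ellison (2000), an absorbing state has limit probability one if more trembles are needed to leave its basin than to reach it from any other state. ■

The premise of Lemma 1 holds whenever the profiles can be ranked in such a way that

> (R) a group with a non-uniform profile and an unsatisfied member can lower its rank by a move.

Indeed, if a group with a uniform profile has an unsatisfied member, all its members are unsatisfied. It can then move to $a^c$, where it stays satisfied. By moving one group at a time, we thus arrive after finitely many steps at a state without unsatisfied players. In such a state all payoffs are equal.

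The second lemma shows that a trap close to $a^c$ prevents cooperation from being selected. Let $\nu_0$ be the smallest probability that $\nu$ assigns to an action, and put
$$\eta=\frac{\nu_0^{\,n+1}}{n\,2^{n-1}}.$$
This constant is crude, but it depends neither on $k$ nor on $\varepsilon$.

**Lemma 2** *Consider an admissible game, a set of profiles $X$ with $a^c\notin X$, and a profile $a'$ that differs from $a^c$ in one action. Suppose that, whatever the other groups play,*

*(i) no move takes a group out of $X$, and*

*(ii) if a group plays $a'$ and has an unsatisfied member, some move takes it to a profile in $X$.*

*Then $q_\varepsilon\le1/(1+\eta)$ for all $\varepsilon\in(0,1/2]$.*

**Proof.** Generate the trembles by tossing an $\varepsilon$-coin for every player in every period, and ignoring it if she is unsatisfied. Start the process from $\mu_\varepsilon$ and fix a group. Let $E_t$ be the event that the group plays $a^c$ in period $0$ but in none of the periods $1,\dots,t$. By stationarity, $\Pr(E_t)$ is also the probability that, in a given period $T\ge t$, the group last played $a^c$ exactly $t$ periods before. Hence $\sum_{t\ge1}\Pr(E_t)\le1-q_\varepsilon$.

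From $a^c$ the group goes to $a'$ with probability at least $\varepsilon\nu_02^{1-n}$. With probability $(1-\varepsilon)^{n(t-1)}$, none of its coins calls for a tremble in the next $t-1$ transitions. Given this, the group remains at $a'$ as long as all its members are satisfied. The first time that one is not, the group goes to $X$ with probability at least $\nu_0^n$, and then it stays there. Therefore
$$1-q_\varepsilon\ \ge\ q_\varepsilon\,\varepsilon\,\nu_0^{\,n+1}2^{1-n}\sum_{t\ge1}(1-\varepsilon)^{n(t-1)}\ \ge\ q_\varepsilon\,\eta,$$
where the last step uses $1-(1-\varepsilon)^n\le n\varepsilon$. ■

## 3 Local interaction

Let the members of each group be connected by an undirected network $G$ on $V$. The network is *regular*: every player has $d\ge1$ neighbors. The actions are $C$ (cooperate) and $D$ (defect), and $x_i$ is the number of $i$'s neighbors who cooperate. A *local game* has payoffs
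$$\Pi_i(a)=f_{a_i}(x_i),$$
where $f_C$ and $f_D$ are nondecreasing. The leading example is the *local public good game*, in which $f_D=f$ and $f_C=f-1$ for some benefit function $f$. In this game defection is strictly dominant, so if the game is admissible, it is a prisoner's dilemma.

An induced $P_4$ consists of four players $g,h,i,j$ among whom the links are exactly $gh$, $hi$ and $ij$. A network without one is called *$P_4$-free*, or a cograph. Complete networks, disjoint cliques and complete multipartite networks are examples. I use the following theorem of Seinsche (1974). In a $P_4$-free network, every set of two or more players can be split into two nonempty parts with either all links or no links between them.

Applied to $V$, the theorem shows that a connected, regular, $P_4$-free network has $d\ge n/2$. So every connected regular network with $d<n/2$ contains an induced $P_4$. Very dense networks may contain one too, for example the complement of a circle with $n\ge5$.

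**Proposition 1** *Let $G$ be a regular network and let $k\ge2$.*

*(a) If $G$ is $P_4$-free, cooperation is selected in every admissible local game on $G$.*

*(b) If $G$ is not $P_4$-free, there is an admissible local public good game on $G$ in which $q_\varepsilon\le1/(1+\eta)$ for all $\varepsilon\in(0,1/2]$. Its benefit function, which depends on $G$ and $k$, is strictly increasing and concave.*

**Proof.** A set of players is a *module* if every outsider is linked to all or to none of its members. The members of a module have the same neighbors outside it. By regularity, they also have the same number of neighbors inside it.

(a) I verify (R). Split $V$ repeatedly by Seinsche's theorem until only single players remain. This gives a binary tree of sets, each of which is a module. If all members of such a set take the same action, they have the same number of cooperating neighbors and thus the same payoff.

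Given a profile, call the maximal sets of the tree on which the action is constant *pieces*. The pieces partition $V$. If the profile is not uniform, each piece $M$ has a parent $P=M\cup M'$ in the tree, and $P$ contains at least two pieces. Say that $M$ is *ready* if either

- $M$ cooperates and is not linked to $M'$, or
- $M$ defects and is linked to $M'$.

Rank profiles first by the number of pieces and then by the number of pieces that are not ready.

Suppose a member of the piece $M$ is unsatisfied, so that all of $M$ is. If $M$ is not ready, let all its members switch actions. Then either the action becomes constant on $P$ and the number of pieces falls, or the pieces are unchanged and $M$ has become ready. In both cases the rank falls.

If $M$ is ready, I claim that no member of $P$ has more cooperating neighbors than the members of $M$ have. Since $P$ is a module, only neighbors inside $P$ matter, and all members of $P$ have equally many of these. In the first case of the definition, all neighbors that a member of $M$ has inside $P$ cooperate. In the second case, every cooperator in $P$ is her neighbor. This proves the claim.

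As $f_C$ and $f_D$ are nondecreasing, every member of $P$ who takes the same action as $M$ is therefore unsatisfied. If they all switch, the action becomes constant on $P$ and the number of pieces falls. Thus (R) holds, and Lemma 1 applies.

(b) I first locate a set of victims and then choose payoffs that trap them. Partition $V$ into as few blocks as possible, subject to each block being a module that contains no induced $P_4$. The partition into single players satisfies this constraint. By assumption there are at least two blocks. Being disjoint modules, any two blocks are either completely linked or not linked at all.

For any two blocks there is a third that is linked to exactly one of them. Otherwise their union would be a module. It would also be $P_4$-free, because a $P_4$ and its complement are both connected. The two blocks could then be merged, contradicting minimality.

Let $B$ be a smallest block, and let $e<|B|$ be the number of neighbors that each of its members has inside $B$. Let $N$ be the set of their $d-e$ neighbors outside $B$, and let $K=V\setminus(B\cup N)$. Both $N$ and $K$ are unions of blocks. I claim that
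$$\text{every player outside } B \text{ has at least } e+1 \text{ neighbors in } K. \tag{1}$$

Consider a player $i$ in a block $B'\ne B$. If $B'$ is linked to another block that lies in $K$, then (1) holds for $i$, since that block has at least $|B|>e$ members. If not, every third block that is linked to $B'$ is also linked to $B$. So there must be a third block $B''\subseteq N$ that is not linked to $B'$.

If $B'\subseteq N$, all neighbors of $i$ then lie in $(B\cup N)\setminus(B''\cup\{i\})$. This set has $|B|+d-e-|B''|-1<d$ members, which is impossible. Hence $B'\subseteq K$. The neighbors of $i$ outside $K$ then lie in $N\setminus B''$, so there are at most $d-e-1$ of them. This proves (1). In particular, $e<d$ and $N\neq\emptyset$.

Now take the strictly increasing, concave benefit function
$$f(x)=\frac{2x}{d}-2nk\max\{e+1-x,\,0\}.$$
Since $\sum_ix_i=d\,m(a)$, the joint payoff is
$$\Pi(a)=m(a)-2nk\sum_i\max\{e+1-x_i,\,0\}.$$
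Every switch from $D$ to $C$ raises it. The game is therefore admissible, with $\pi^c=1$.

Let $X$ be the set of profiles at which $N$ defects and $K$ cooperates, whatever $B$ does. At such a profile, the members of $B$ have at most $e$ cooperating neighbors, so $\Pi(a)\le n-2nk$. Each other group earns at most $n$. Hence the aspiration level is at most $-1$. By (1), all members of the group outside $B$ earn at least $-1$ and are satisfied. This gives (i) of Lemma 2.

Let $a'$ be a profile in which one member of $B$ is the only defector. Her neighbors all earn the same, and everybody else in the group earns at least $\pi^c$. So if any member is unsatisfied, all of $N$ is, and $N$ can switch to $D$. This gives (ii), and Lemma 2 applies. ■

On a circle with $n\ge5$, the block $B$ is a single player and $e=0$. The trap is then the one described in the introduction,
$$\cdots\ C\ \ C\ \ D\ \ *\ \ D\ \ C\ \ C\ \cdots,$$
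where $*$ marks the player who experiments in vain.

The benefit function in part (b) has a kink, which becomes sharper as $k$ grows. The next result shows that some nonlinearity is indispensable when there are many groups. I do not know whether it extends to all $k\geq 2$.

**Proposition 2** *Consider the local public good game with $f(x)=bx/d$, $b>1$, on any regular network. If $k\ge n$, cooperation is selected.*

**Proof.** Divide all payoffs by $b-1$, which does not affect the process. Then $\Pi(a)=m(a)$, so the game is admissible and the aspiration level is the population share of cooperators. Defectors earn at least zero.

Among the states that can be reached by moves from a given state, let $s$ have the most cooperators. By Lemma 1 it suffices to show that nobody is unsatisfied at $s$. Suppose otherwise. Then some group has an unsatisfied member and at most the average number of cooperators. (Any group below the average will do. If there is none, all groups have the same number.) Let $m$ be its number of cooperators. Then $m<n$, and the other groups together have at least $(k-1)m$ cooperators.

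Keep the other groups fixed. In this group, let unsatisfied cooperators switch to $D$ until there are none left. The group then consists of $p$ satisfied cooperators, $y$ satisfied defectors and $z$ unsatisfied defectors. The aspiration level is at least $(p+(k-1)m)/(nk)$.

We have $z\ge1$. If $p=m$, this holds because nothing has changed. If $p<m$, it holds because the group's average payoff $p/n$ is below the aspiration level. The $z$ unsatisfied defectors could all switch to $C$, so $p+z\le m$ by the choice of $s$. Since $m<n$, it follows that $y\ge1$.

The satisfied members together earn at most the joint payoff $p$. Therefore
$$p\ \ge\ (p+y)\,\frac{p+(k-1)(p+z)}{nk}.$$
Substituting $n=p+y+z$ and simplifying gives $pz\ge(k-1)yz$. Hence $p\ge k-1\ge n-1$, which contradicts $p=n-y-z\le n-2$. ■

## 4 Symmetry

I now drop the restrictions to two actions and to local games. For a permutation $\gamma$ of $V$, let $\gamma a$ be the profile in which player $\gamma(i)$ takes action $a_i$. Given a permutation group $\Gamma$, a game is *$\Gamma$-symmetric* if
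$$\Pi_{\gamma(i)}(\gamma a)=\Pi_i(a)\quad\text{for all }\gamma\in\Gamma,\ i\in V,\ a\in A^n.$$
I assume that $\Gamma$ is transitive, that is, any player can be mapped to any other. Thus the game looks the same to all players. Total symmetry is the case in which $\Gamma$ contains all permutations.

A *chain* is a sequence $\mathcal B_0,\dots,\mathcal B_h$ of partitions of $V$, each strictly coarser than the one before, in which $\mathcal B_0$ consists of the single players. A permutation *preserves* the chain if it maps the blocks of each partition to blocks of the same partition. Call $\Gamma$ *hierarchical* if it consists of all permutations that preserve some chain with $\mathcal B_h=\{V\}$. In algebraic terms, $\Gamma$ is an iterated wreath product of symmetric groups.

For $h=1$ this is total symmetry. For $h=2$ the players form teams of equal size, the members of each team are interchangeable, and so are the teams.

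The smallest transitive group that is not hierarchical consists of the rotations of three players. Consider the following admissible game, in which the payoffs at the remaining profiles are obtained by rotation.

| profile | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ |
|---|---|---|---|
| $(C,C,C)$ | $3$ | $3$ | $3$ |
| $(C,D,C)$ | $5$ | $5$ | $-4$ |
| $(C,D,D)$ | $4$ | $4$ | $-5$ |
| $(D,D,D)$ | $0$ | $0$ | $0$ |

Once player 2 trembles away from $a^c$, players 1 and 2 earn more than $\pi^c$ whatever player 3 does. Traps of this kind exist whenever $\Gamma$ is not hierarchical.

**Proposition 3** *Let $\Gamma$ be a transitive permutation group on $V$.*

*(a) If $\Gamma$ is hierarchical, cooperation is selected in every admissible $\Gamma$-symmetric game, for every finite $A$ and every $k\ge2$.*

*(b) If $\Gamma$ is not hierarchical and $|A|\ge n-1$, there is an admissible $\Gamma$-symmetric game in which $q_\varepsilon\le1/(1+\eta)$ for all $k\ge2$ and all $\varepsilon\in(0,1/2]$. If $\nu$ is uniform, then also $q_\varepsilon\le2(2n)^{n+1}/|A|$.*

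**Proof.** (a) Let $\Gamma_a=\{\gamma\in\Gamma:\gamma a=a\}$, and call its orbits on $V$ the *classes* of $a$. The members of a class take the same action and earn the same payoff. Rank profiles by their number of classes. To verify (R), it suffices to show that any class $O$ of a non-uniform profile $a$ can lower this number by changing its own actions.

Let $j$ be the largest index such that $O$ contains a block of $\mathcal B_j$. Then $j<h$, because $O\ne V$. For the rest of part (a), "block" means a block of $\mathcal B_j$. Two blocks are *siblings* if they lie in the same element of $\mathcal B_{j+1}$. They are *alike* at a profile if some bijection between them preserves both the finer partitions and the actions.

Since $\Gamma_a$ is transitive on $O$, the class $O$ is a union of blocks. By the choice of $j$, one of these has a sibling $B'$ outside $O$. Applying $\Gamma_a$ shows that every block in $O$ has a sibling outside $O$ that is alike to $B'$ at $a$.

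Let the members of $O$ change their actions so that every block in $O$ becomes alike to $B'$. This is possible because $\Gamma$ can map any block onto any other. Call the new profile $\hat a$.

Each block in $O$ can now be exchanged with a sibling outside $O$ by a permutation that fixes all other players and preserves both the chain and $\hat a$. This permutation lies in $\Gamma_{\hat a}$. So every class of $\hat a$ contains a player outside $O$.

Next, take $\gamma\in\Gamma_a$. Define $\hat\gamma$ to agree with $\gamma$ outside $O$, and to map each block $B\subseteq O$ onto $\gamma(B)$ by a bijection that shows them to be alike at $\hat a$. Then $\hat\gamma$ preserves the chain and $\hat a$, so $\hat\gamma\in\Gamma_{\hat a}$. Hence players outside $O$ who share a class of $a$ also share a class of $\hat a$.

Together, the last two paragraphs show that $\hat a$ has fewer classes than $a$. Thus (R) holds, and Lemma 1 applies.

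(b) I first strip off the hierarchical part of $\Gamma$ and then construct a trap on what remains. Call a chain $\mathcal B_0,\dots,\mathcal B_j$ *full* if

- all elements of $\Gamma$ preserve it, and
- $\Gamma$ contains every permutation that preserves it and maps each block of $\mathcal B_j$ to itself.

The chain consisting of $\mathcal B_0$ alone is full. Take a longest full chain, and let $B_0,\dots,B_r$ be the blocks of its last partition $\mathcal B_j$. They have equal size by transitivity, and $r\ge1$ since $\Gamma$ is not hierarchical. I claim that
$$\text{no }\gamma\in\Gamma\text{ acts on }\{B_0,\dots,B_r\}\text{ as a transposition.} \tag{2}$$

Suppose otherwise. Call two blocks equivalent if they are equal or if some element of $\Gamma$ acts as their transposition. By conjugation, this is an equivalence relation that is invariant under $\Gamma$. Merging equivalent blocks gives a strictly coarser partition $\mathcal B_{j+1}$, which $\Gamma$ preserves.

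Let $\sigma$ preserve the extended chain and map each block of $\mathcal B_{j+1}$ to itself. It acts on $\mathcal B_j$ as a product of transpositions of equivalent blocks, and hence in the same way as some $\gamma\in\Gamma$. By fullness $\gamma^{-1}\sigma\in\Gamma$, so $\sigma\in\Gamma$. The extended chain is thus full, a contradiction. This proves (2). By transitivity, (2) implies $r\ge2$.

Since $r\le n-1\le|A|$, we can partition $A$ into nonempty sets $A_1,\dots,A_r$ whose sizes differ by at most one. Let $X_0$ be the set of profiles at which, for each $l=1,\dots,r$, all members of $B_l$ choose from $A_l$. The actions in $B_0$ are unrestricted.

Suppose that $\gamma\in\Gamma$ and that both $a$ and $\gamma a$ lie in $X_0$. For each $l\ge1$, all members of $\gamma(B_l)$ choose from $A_l$ at $\gamma a$. So $\gamma(B_l)$ is either $B_l$ or $B_0$. If it were $B_0$ for some $l$, then $\gamma$ would act as a transposition, contrary to (2). Hence $\gamma(B_0)=B_0$.

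Let $X=\bigcup_{\gamma\in\Gamma}\gamma X_0$, and call the members of $\gamma(B_0)$ the *victims* at a profile in $\gamma X_0$. By the preceding paragraph, this does not depend on the choice of $\gamma$. Define
$$\Pi_i(a)=\frac{m(a)}{n}+\begin{cases}0&\text{if }a\notin X,\\ -r&\text{if }a\in X\text{ and }i\text{ is a victim},\\ 1&\text{if }a\in X\text{ and }i\text{ is not a victim.}\end{cases}$$
This game is $\Gamma$-symmetric. Its joint payoff is $m(a)$, so it is admissible. As $r\ge2$, no uniform profile lies in $X$, and $\pi^c=1$.

At a profile in $\gamma X_0$, all players but the victims earn at least $\pi^c$. Whatever the victims do, the profile stays in $\gamma X_0$. This gives (i) of Lemma 2. Outside $X$, all members of a group earn the same, so if one is unsatisfied, the group can move to any profile. Together with (i), this gives (ii) for any $a'$. The first bound follows.

For the second bound, let $\nu$ be uniform. Since $|A_l|\ge|A|/(2n)$, a uniformly drawn profile lies in $X$ with probability at least $(2n)^{-n}$. Let $w$ be the stationary probability that a given group is outside $X$ and unsatisfied. The probability flow into $X$ is at least $w(2n)^{-n}$ per period. The flow out of $X$ is at most $n\varepsilon$, because leaving requires a tremble. The two flows are equal, so $w\le n\varepsilon(2n)^n$.

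The group can enter $a^c$ only if it is outside $X$ and unsatisfied, or if one of its members trembles. In either case a member who is not playing $C$ must draw $C$. So the flow into $a^c$ is at most $(w+n\varepsilon)/|A|$. The flow out of $a^c$ is at least $q_\varepsilon\varepsilon/2$. Therefore
$$q_\varepsilon\ \le\ \frac{2n\left((2n)^n+1\right)}{|A|}\ \le\ \frac{2(2n)^{n+1}}{|A|}.\qquad ■$$

The number $n-1$ in part (b) cannot be lowered in general. For $n\ge4$, the group of even permutations is transitive. It is not hierarchical, since it contains no transposition. But if $|A|\le n-2$, then for any $a$ and $i$, two players other than $i$ take the same action. Exchanging them changes the parity of a permutation without affecting $a$ or $i$. Every game with these symmetries is then totally symmetric, and part (a) applies.

[^1]: Palomino and Vega-Redondo (1999) obtain partial cooperation with a population-based aspiration level under random matching. Amaral et al. (2016) use simulations and approximations to study networks in which a player aspires to the average payoff of her neighbors. In the present note the network determines only the payoffs, and everybody compares herself with the whole population.
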